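# Necessary and Sufficient Conditions for Distribution Estimation Consistent in Information Divergence

Claude

*Autonomous unpublished manuscript*

Abstract—**Barron, Györfi, and van der Meulen proved that a histogram mixed with a reference distribution is consistent in information divergence. They assumed that the unknown distribution has finite divergence from the reference, and they imposed sufficient conditions on the partitions and the mixing weights. Both hypotheses are replaced here by necessary and sufficient ones. For arbitrary partitions of an arbitrary measurable space, consistency in probability and consistency in expectation are shown to be equivalent to explicit conditions on the design. Almost sure consistency follows under a mild further condition, and the exact large deviation exponent is found. On standard Borel spaces, the classes of distributions that admit any consistent estimator are characterized, without assuming domination. A single reference distribution is necessary for dominated classes, but in general only local ones are needed.**

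Index Terms—**Consistent distribution estimation, information divergence, modified histogram, effective cardinality, large deviations, universal source coding.**

## I. Introduction

Let $X_1,X_2,\dots$ be independent observations from an unknown probability measure $\mu$ on a measurable space $(\mathcal X,\mathcal B)$, and let $\mu_n$ be the empirical measure of the first $n$ of them. An estimator is a sequence of probability measures $\xi_n=\xi_n(X_1,\dots,X_n)$ that depend measurably on the data. For probability measures $\mu,\rho$ and a partition $\mathcal P$, put

$$T(\mu,\rho)=\sup_A|\mu(A)-\rho(A)|,\qquad I_{\mathcal P}(\mu,\rho)=\sum_{A\in\mathcal P}\mu(A)\log\frac{\mu(A)}{\rho(A)}.\tag{1.1}$$

The information divergence $I(\mu,\rho)$ is the supremum of $I_{\mathcal P}(\mu,\rho)$ over finite partitions. It equals $\int\log(d\mu/d\rho)\,d\mu$ if $\mu\ll\rho$ and is infinite otherwise. Logarithms are natural, so that Pinsker's inequality reads $2T^2\le I$.

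No estimator on the real line is consistent for all $\mu$, even in the total variation $T$ (Devroye and Györfi [10]). Barron, Györfi, and van der Meulen [4] assume that a probability measure $\nu$ is known for which $\mu$ belongs to

$$\mathcal M_\nu=\{\mu: I(\mu,\nu)<\infty\}.\tag{1.2}$$

Extending a proposal of Barron [2], they choose partitions $\mathcal P_n$ and weights $0<a_n<1$ and form the modified histogram

$$\mu_n^*=(1-a_n)\sum_{A\in\mathcal P_n}\mu_n(A)\,\nu(\,\cdot\mid A)+a_n\nu.\tag{1.3}$$

Suppose that $\mathcal P_n$ has $m_n$ cells, each of $\nu$-measure at least $h_n$, and that the partitions are $\nu$-approximating (Definition 1 below). Their main theorem [4, Theorem 2] states that $I(\mu,\mu_n^*)\to0$ almost surely and in expectation, for all $\mu\in\mathcal M_\nu$, if

$$a_n\to0,\qquad \frac{m_n}{n}\to0,\qquad \limsup_{n\to\infty}\frac1{na_nh_n}\le1.\tag{1.4}$$

We determine what is really required of the design $(\mathcal P_n,a_n)$, and what is really required of the class of distributions.

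In Section II, we give necessary and sufficient conditions for $\mu_n^*$ to be consistent on $\mathcal M_\nu$ in probability or in expectation (Theorem 1). The partitions are arbitrary and may be infinite. For $m_n$ intervals of equal $\nu$-measure, the conditions are

$$a_n\to0,\qquad m_n\to\infty,\qquad \frac{m_n}{n}\log\frac1{a_n}\to0,\tag{1.5}$$

and they also characterize a.s. consistency. When $m_n\sim\sqrt n$, for example, (1.4) requires $a_n\ge(1-o(1))n^{-1/2}$, whereas the exact requirement on $a_n\to0$ is $a_n=e^{-o(\sqrt n)}$. Theorem 2 shows that the probability of an error greater than $\epsilon$ is at most $\exp\{-(\epsilon+o(1))n/\log(1/a_n)\}$, with equality when the cells are small.

In Section III, we consider arbitrary estimators and arbitrary classes. If some estimator has finite divergence from $\mu$, with positive probability and at a single sample size, then a modified histogram built on it is a.s. consistent at $\mu$ (Theorem 3). This leads to a characterization of the classes that can be estimated consistently (Theorem 4). For dominated classes the assumption (1.2) is necessary (Theorem 5), but natural undominated classes can be estimated without it.

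The model for Theorem 1 is the characterization by Abou-Jaoude [1] of the partitions for which the ordinary histogram is consistent in total variation; see also Devroye [9] for kernel estimates. The modified histogram was studied further by Berlinet, Vajda, and van der Meulen [6], and on countable alphabets by Silva [19] under conditions stronger than (1.4). Yang [20] and Dębowski [8] obtain consistency under a finite entropy assumption from other estimators. On finite alphabets, Mourtada [16] finds the worst-case deviations of the add-one rule up to constant factors, and Shang [18] gives matching bounds on the expected divergence of add-constant rules. Large deviations of other divergences on partitions are treated by Beirlant, Devroye, Györfi, and Vajda [5]. We know of no earlier counterpart of Abou-Jaoude's theorem for information divergence.

On countable alphabets, the necessity of (1.2) goes back to Kieffer [13] and to Györfi, Páli, and van der Meulen [11], whose mixing argument we extend. Reference measures that depend on the data occur in the iterated modified histograms of Berlinet and Biau (see Rouvière [17]). Initial observations are used to make the risk finite in parametric problems by Liang and Barron [15].

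## II. Consistency of the Modified Histogram

In this section $(\mathcal X,\mathcal B)$ is arbitrary. We assume that $\nu$ is not concentrated on finitely many atoms, which excludes only the case of a finite alphabet. Each $\mathcal P_n$ is a finite or countable partition into cells of positive $\nu$-measure, and $m_n\le\infty$ is its cardinality. We write

$$L_n=\log(1/a_n).$$

The first two definitions are due to Csiszár [7] and Barron [3], respectively.

*Definition 1:* The sequence $\mathcal P_n$ is *$\nu$-approximating* if for each $E\in\mathcal B$ there are unions $E_n$ of cells of $\mathcal P_n$ with $\nu(E_n\triangle E)\to0$.

*Definition 2:* For $0<t<1$, the *effective cardinality* $N_n(t)$ is the least number of cells of $\mathcal P_n$ whose union has $\nu$-measure greater than $1-t$.

*Definition 3 (Condition C):* The design satisfies Condition C if

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \frac{N_n(a_n^\delta)\,L_n}{n}=0.\tag{2.1}$$

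The upper limit is nondecreasing in $\delta$, so the outer limit is an infimum.

**Theorem 1:** The following statements are equivalent.

a) $I(\mu,\mu_n^*)\to0$ in probability for every $\mu\in\mathcal M_\nu$.

b) $E\,I(\mu,\mu_n^*)\to0$ for every $\mu\in\mathcal M_\nu$.

c) $a_n\to0$, the sequence $\mathcal P_n$ is $\nu$-approximating, and Condition C holds.

**Theorem 2:** Assume statement c) of Theorem 1, and let $\mu\in\mathcal M_\nu$.

a) For every $\epsilon>0$,

$$\limsup_{n\to\infty}\frac{L_n}{n}\log P\{I(\mu,\mu_n^*)>\epsilon\}\le-\epsilon.\tag{2.2}$$

b) If $\max_{A\in\mathcal P_n}\nu(A)\le a_n^\delta$ for some $\delta>0$ and all large $n$, then the limit in (2.2) exists and equals $-\epsilon$.

c) $I(\mu,\mu_n^*)\to0$ a.s. if

$$L_n=o(n/\log n).\tag{2.3}$$

The same conclusion holds without (2.3) if $m_nL_n/n\to0$ and any two partitions of the sequence with equal cardinality coincide.

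*Remark 1:* Since $m_n\le1/h_n$, condition (1.4) gives $L_n\le\log(2n/m_n)$ for large $n$. It therefore implies both (2.1) and (2.3), so Theorems 1 and 2 contain [4, Theorem 2]. No lower bound on the measure of the cells is needed.

As an example with infinitely many cells, let $\nu$ be standard normal, let $a_n\to0$, and divide the line into intervals of length $\ell_n\to0$. Then $N_n(a_n^\delta)\sim2\sqrt{2\delta L_n}/\ell_n$. Hence Condition C holds if and only if $L_n^{3/2}=O(n\ell_n)$.

**Corollary:** Let $\nu$ be a nonatomic distribution on $\mathbb R$, and let $\mathcal P_n$ consist of the $m_n$ intervals determined by its quantiles of order $i/m_n$. Then consistency of $\mu_n^*$ on $\mathcal M_\nu$ in probability, in expectation, and almost surely are each equivalent to (1.5).

Indeed, these partitions are $\nu$-approximating exactly when $m_n\to\infty$. They satisfy $(1-t)m_n\le N_n(t)\le m_n$, and they are determined by their cardinality.

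*Remark 2:* In the setting of the Corollary, adding a constant $\alpha>0$ to every cell count corresponds to $a_n=\alpha m_n/(n+\alpha m_n)$. This rule is consistent if and only if $m_n\to\infty$ and $m_n/n\to0$. This covers the choice $\alpha=1/2$ of Krichevsky and Trofimov [14], which [4, Remark 5] had to exclude. If $m_n\sim n^\beta$ with $0<\beta<1$, then for every $\mu\in\mathcal M_\nu$,

$$\log P\{I(\mu,\mu_n^*)>\epsilon\}\sim-\frac{\epsilon n}{(1-\beta)\log n}.$$

*Proof of Theorem 1:* We begin with four facts, which will also be used for Theorem 2.

First, if $\mathcal P_n$ is $\nu$-approximating and $\mu\in\mathcal M_\nu$, then by Csiszár [7],

$$I_{\mathcal P_n}(\mu,\nu)\to I(\mu,\nu).\tag{2.4}$$

(The cell averages of $d\mu/d\nu$ converge to it in $L_1(\nu)$, and Fatou's lemma and Jensen's inequality give the two bounds.)

Second, if $\mathcal P_n$ is $\nu$-approximating, then

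$$t_n\to0\quad\text{implies}\quad N_n(t_n)\to\infty.\tag{2.5}$$

To see this, take any number $r$ of disjoint sets of positive measure. Their approximating unions of cells can be made disjoint, by removing from each union the preceding ones. For large $n$ each union has measure greater than $t_n$. A family of cells of total measure greater than $1-t_n$ must then contain a cell from each of the $r$ unions.

Third, if $a_n\to0$, $\mu\in\mathcal M_\nu$, and $\delta>0$, then

$$L_n\sup\{\mu(R):\nu(R)\le a_n^\delta\}\to0.\tag{2.6}$$

Indeed, with $f=d\mu/d\nu$ we have $\mu(R)\le a_n^{\delta/2}+\mu\{\log f>\delta L_n/2\}$, and $\log f$ is $\mu$-integrable.

Fourth, the variational inequality for the divergence gives $u\mu(Y)\le I(\mu,\rho)+e^u\rho(Y)$ for every set $Y$ and real $u$. If $Y$ is a union of cells of $\mathcal P_n$ that contain no observation, then $\mu_n^*(Y)\le a_n$. Taking $u=L_n-\sqrt{L_n}$, we get

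$$I(\mu,\mu_n^*)\ge(L_n-\sqrt{L_n})\,\mu(Y)-e^{-\sqrt{L_n}}.\tag{2.7}$$

*c) implies b).* Fix $\eta>0$ and $0<\theta<1$, and put $\kappa=1-\theta+\theta\log\theta>0$. By Condition C, there is a $\delta>0$ with the following property. For all large $n$, there is a family $\mathcal F_n\subset\mathcal P_n$ of at most $\eta n/L_n$ cells such that the union $R_n$ of the other cells has $\nu(R_n)<a_n^\delta$. Define

$$U_n=\sum_{A\in\mathcal F_n}\mu(A)1_{\{\mu_n(A)<\theta\mu(A)\}},\qquad \Delta_n=\sum_{A\in\mathcal F_n}(\mu(A)-\mu_n(A))^+.\tag{2.8}$$

Lemma 1 of Appendix A, together with (2.4) and (2.6), yields

$$I(\mu,\mu_n^*)\le\epsilon_n+(L_n+\sqrt{L_n})U_n+\Delta_n/\theta,\tag{2.9}$$

where $\epsilon_n\to0$ is not random. By Lemma 2 of Appendix A,

$$EU_n\le\frac{2\eta}{\kappa L_n},\qquad E\Delta_n\le\sqrt{\eta/L_n}.$$

Thus $\limsup E\,I(\mu,\mu_n^*)\le2\eta/\kappa$, and $\eta$ is arbitrary.

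*b) implies a)* by Markov's inequality.

*a) implies c).* Let $0<\nu(E)<1$, and take $\mu=\nu(\cdot\mid E)\in\mathcal M_\nu$. By Pinsker's inequality, $T(\mu,\mu_n^*)\to0$ in probability. Since $T(\mu,\mu_n^*)\ge a_n\nu(E^c)$, we have $a_n\to0$.

By selecting suitable sample values, we also obtain functions $g_n$, constant on the cells of $\mathcal P_n$, that converge to $1_E/\nu(E)$ in $L_1(\nu)$. The sets $E_n=\{g_n>1/(2\nu(E))\}$ then satisfy $\nu(E_n\triangle E)\to0$. Hence $\mathcal P_n$ is $\nu$-approximating.

Suppose now that Condition C fails. We construct a distribution in $\mathcal M_\nu$ that violates a). As is usual for such counterexamples, it is a sum of ever smaller components. The $k$th component puts mass at most $1/n_k$ on each of many cells of $\mathcal P_{n_k}$, so that a fixed share of it is likely to fall in empty cells. The difficulty is to keep the earlier components out of these cells, although nothing is known about their shape.

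There is a $\gamma>0$ such that the upper limit in (2.1) exceeds $\gamma$ for every $\delta>0$. For $i=1,2,\dots$, choose increasing indices $n=n(i)$ with $L_n\ge\max\{i^2,\gamma\}$ and $N_n(a_n^{1/i})>\gamma n/L_n$, and put $K_n=a_n^{-1/i}$. Along the set $J_0$ of these indices,

$$K_n\to\infty,\qquad \frac{\log K_n}{L_n}\to0,\qquad N_n(1/K_n)>\frac{\gamma n}{L_n}.\tag{2.10}$$

For $n\in J_0$ and $A\in\mathcal P_n$, let

$$w_n(A)=\min\{1/n,\,K_n\nu(A)\},\qquad W_n=\sum_{A\in\mathcal P_n}w_n(A),\qquad \pi_n(A)=\frac{w_n(A)}{W_n}.$$

If the cells with $K_n\nu(A)<1/n$ have total measure at least $1/K_n$, then $W_n\ge1$. Otherwise there are at least $N_n(1/K_n)$ other cells, each with weight $1/n$. In both cases $W_n\ge\min\{1,N_n(1/K_n)/n\}$. By (2.5) and (2.10), along $J_0$,

$$W_n\ge\frac{\gamma}{L_n},\qquad \max_A\pi_n(A)\le\frac1{nW_n}\to0.\tag{2.11}$$

Say that a set $S$ *touches* a cell $A$ if $\nu(S\cap A)>0$. Put $r_k=2^{k+3}$, $n_0=1$, and $\mathcal G_0=\{\mathcal X\}$. We alternate two steps.

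*Step 1 (for $k\ge0$).* Given an infinite set $J_k\subset J_0$ and a finite family $\mathcal G_k$, Lemma 3 of Appendix B provides a set $S_k$ and an infinite set $J_{k+1}\subset J_k$ such that

$$\nu(S_k\cap G)\ge\frac{\nu(G)}{2r_k}\quad\text{for all }G\in\mathcal G_k,\tag{2.12}$$

and such that for every $n\in J_{k+1}$ the cells of $\mathcal P_n$ touched by $S_k$ have total $\pi_n$-weight at most $2/r_k$.

*Step 2 (for $k\ge1$).* Given $J_k$, choose $n_k\in J_k$, with $n_k\ge4n_{k-1}$, so large that $s_k=\gamma/(2L_{n_k})$ satisfies

$$s_k\le\frac{2^{-k-1}}{n_{k-1}},\qquad s_k\log\frac{2r_kK_{n_k}}{s_k}\le2^{-k}.\tag{2.13}$$

This is possible by (2.10). The cells of $\mathcal P_{n_k}$ touched by one of $S_0,\dots,S_{k-1}$ have $\pi_{n_k}$-weight at most $\sum_{j<k}2/r_j<1/2$. Let $\mathcal G_k$ be a finite family of the untouched cells with $\pi_{n_k}$-weight at least $1/2$.

By (2.11), $\sum_{A\in\mathcal G_k}w_{n_k}(A)\ge s_k$. For $k\ge1$ we may therefore choose $0<c_k\le1$ so that the measure

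$$\lambda_k=c_k\sum_{A\in\mathcal G_k}w_{n_k}(A)\,\nu(\,\cdot\mid A\cap S_k)$$

has mass $s_k$. By (2.12), $d\lambda_k/d\nu\le2r_kK_{n_k}$. Put

$$s_0=1-\sum_{k\ge1}s_k\ge\frac12,\qquad \lambda_0=s_0\,\nu(\cdot\mid S_0),\qquad \mu=\sum_{k\ge0}\lambda_k.$$

Convexity and (2.13) give

$$I(\mu,\nu)\le\sum_{k\ge0}s_kI(\lambda_k/s_k,\nu)\le\log\frac1{\nu(S_0)}+1<\infty.$$

Let $k\ge1$ and $A\in\mathcal G_k$. Then $\lambda_j(A)=0$ for $j<k$, while $\lambda_k(A)\le1/n_k$ and $\sum_{j>k}s_j\le1/n_k$. Hence $\mu(A)\le2/n_k$, and $A$ is empty at time $n_k$ with probability at least $(1-2/n_k)^{n_k}\ge1/16$.

Let $Y_k$ be the union of the cells of $\mathcal G_k$ that are empty at time $n_k$. The variable $\lambda_k(Y_k)/s_k$ lies in $[0,1]$ and has mean at least $1/16$. It is therefore at least $1/32$ with probability at least $1/32$. On that event, (2.7) gives

$$I(\mu,\mu_{n_k}^*)\ge\gamma/64-o(1).$$

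This contradicts a), and the proof is complete. □

*Proof of Theorem 2:* a) Use (2.9) with $\eta<\epsilon/2$. For large $n$, the event $I(\mu,\mu_n^*)>\epsilon$ implies that $L_nU_n>\epsilon-2\eta$ or $\Delta_n>\theta\eta$. By Lemma 2, its probability is at most

$$e^{\eta n/L_n}\left(e^{-\kappa(\epsilon-2\eta)n/L_n}+e^{-2n\theta^2\eta^2}\right).$$

Here $L_n\to\infty$, and Condition C implies $L_n/n\to0$. The upper limit in (2.2) is thus at most $\eta-\kappa(\epsilon-2\eta)$. Let $\eta\downarrow0$ and then $\theta\downarrow0$, so that $\kappa\to1$.

b) By (2.6), $L_n\max_{A\in\mathcal P_n}\mu(A)\to0$. Given $\epsilon'>\epsilon$, we can add cells one at a time to form nonrandom unions $Y_n$ with $L_n\mu(Y_n)\to\epsilon'$. For large $n$, (2.7) shows that $I(\mu,\mu_n^*)>\epsilon$ whenever $Y_n$ contains no observation. This event has probability

$$(1-\mu(Y_n))^n=\exp\{-(\epsilon'+o(1))n/L_n\}.$$

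Now let $\epsilon'\downarrow\epsilon$.

c) Under (2.3), the probabilities in (2.2) are summable, and the Borel–Cantelli lemma applies.

Under the alternative assumption, (2.9) holds with $\mathcal F_n=\mathcal P_n$ and $\theta=1/2$. Since $m_n/n\to0$, Lemma 2 gives $\Delta_n\to0$ a.s. The sequence contains at most one partition with $m$ cells, so the maximal inequality in Lemma 2 gives

$$P\{nU_n>m/\kappa\text{ for some }n\text{ with }m_n=m\}\le(2/e)^m.$$

This is summable in $m$, and $m_n\to\infty$ by (2.5). Almost surely, therefore, $L_nU_n\le m_nL_n/(\kappa n)$ for all large $n$, and this bound tends to zero. □

*Remark 3:* For arbitrary partitions, the $o$ in (2.3) cannot be replaced by $O$. Let $\mu=\nu$ be uniform on $[0,1)$, and let $q_k=\lceil2^{k+3}/k\rceil$, which is at most $2^k$ for $k\ge8$. As $n$ runs through $(2^k,2^{k+1}]$, let $Y_n$ run through all the intervals $[(i-1)/q_k,i/q_k)$. Let $\mathcal P_n$ be generated by $Y_n$ and by $\lceil\sqrt k\,\rceil$ equal intervals, and put $L_n=q_k$. Then statement c) of Theorem 1 holds, and $L_n=O(n/\log n)$.

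By the coupon collector theorem, the number of observations needed to hit all $q_k$ intervals is asymptotic in probability to $q_k\log q_k\sim2^{k+3}\log2$. With probability tending to one, therefore, some $Y_n$ in the $k$th block is empty at time $n$. By (2.7), $\limsup I(\mu,\mu_n^*)\ge1$ a.s. Thus weak and strong consistency can differ when (2.3) fails. In that range we do not have an exact a.s. criterion for all partitions.

*Remark 4:* In the setting of the Corollary, (2.2) comes arbitrarily close to exponential decay when $L_n\to\infty$ slowly. No estimator $\xi_n$ that is consistent in probability on $\mathcal M_\nu$ attains exponential decay. To see this, take a set $D$ with $0<\nu(D)<\eta$. Under $\nu(\cdot\mid D^c)$ we have $\xi_n(D)\to0$, and so $I(\nu,\xi_n)\to\infty$, in probability. Under $\nu$ it follows that

$$P\{I(\nu,\xi_n)>\epsilon\}\ge(1-o(1))(1-\eta)^n,$$

where $\eta$ is arbitrary. A similar argument is used on finite alphabets in [16].

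## III. Classes of Distributions Admitting Consistent Estimation

We now ask what prior information is needed when any estimator is allowed. Let $\mathcal X$ be a standard Borel space, such as $\mathbb R^d$. We identify it with a Borel subset of $\Omega=\{0,1\}^{\mathbb N}$, and let $\mathcal Q_l$ be the partition according to the first $l$ coordinates. Then $I_{\mathcal Q_l}\uparrow I$. The probability measures on $\mathcal X$ form a standard Borel space $\Pi(\mathcal X)$, and $I$ and $T$ are jointly Borel functions. An estimator is a sequence of Borel maps $\xi_k:\mathcal X^k\to\Pi(\mathcal X)$.

Given an estimator, we apply it to blocks of the sample and mix the results:

$$\sigma_n=\sum_{j,k\ge1,\ jk\le n}2^{-j-k}\,\xi_k(X_{(j-1)k+1},\dots,X_{jk}),\qquad \nu_n=\frac{\sigma_n}{\sigma_n(\mathcal X)}.\tag{3.1}$$

Let $\mu_n^\circ$ be the modified histogram (1.3) with reference measure $\nu_n$, weight $a_n=1/(n+1)$, and partition $\mathcal P_n=\mathcal Q_l$, where $l=\lfloor\frac12\log_2n\rfloor$. If an occupied cell has $\nu_n$-measure zero, put $\mu_n^\circ=\nu_n$. The partitions can be fixed in advance because our bounds need no lower bound on the measure of the cells.

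**Theorem 3:** Let $\xi_k$ be any estimator and $\mu$ any probability measure.

a) If $P\{I(\mu,\xi_k)<\infty\}>0$ for some $k$, then $I(\mu,\mu_n^\circ)\to0$ a.s.

b) If $E\,I(\mu,\xi_k)<\infty$ for some $k$, then also $E\,I(\mu,\mu_n^\circ)\to0$.

In particular, a class can be estimated consistently in expected divergence if and only if some estimator has finite risk at each of its members, for a sample size that may depend on the member.

The next definition is a local version of the assumption (1.2).

*Definition 4:* A class $\mathcal N\subset\Pi(\mathcal X)$ is *locally bounded* if there are $r>0$ and $C<\infty$ such that, for every $\rho\in\Pi(\mathcal X)$, some $\nu\in\Pi(\mathcal X)$ satisfies

$$I(\mu,\nu)\le C\quad\text{for all }\mu\in\mathcal N\text{ with }T(\mu,\rho)<r.\tag{3.2}$$

For example, $\mathcal M_\nu$ is the union of the classes $\{\mu:I(\mu,\nu)\le j\}$, for which the same $\nu$ serves every $\rho$.

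**Theorem 4:** For an arbitrary class $\mathcal M\subset\Pi(\mathcal X)$, the following statements are equivalent.

a) Some estimator satisfies $I(\mu,\xi_n)\to0$ a.s. for every $\mu\in\mathcal M$.

b) Some estimator satisfies $I(\mu,\xi_n)\to0$ in probability for every $\mu\in\mathcal M$.

c) Some estimator satisfies $\sup_kP\{I(\mu,\xi_k)<\infty\}>0$ for every $\mu\in\mathcal M$.

d) Some estimator satisfies $T(\mu,\xi_n)\to0$ in probability for every $\mu\in\mathcal M$, and $\mathcal M$ is covered by countably many locally bounded Borel classes.

It is observed in [4, Remark 3] that consistency in information divergence demands more than consistency in total variation. Statement d) identifies exactly what more is demanded. For many classes the local reference measures can be replaced by a single one.

**Theorem 5:** a) Suppose that $\mathcal M$ is dominated by a $\sigma$-finite measure, or that it is closed under countable mixtures. Then the statements of Theorem 4 hold if and only if $\mathcal M\subset\mathcal M_\nu$ for some $\nu$.

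b) Suppose that $\mathcal M$ is convex. Then an estimator consistent on $\mathcal M$ in expected divergence exists if and only if $\mathcal M\subset\mathcal M_\nu$ for some $\nu$.

*Remark 5:* In general (1.2) is not necessary. For an affine subspace $H$ of $\mathbb R^d$, possibly a point, let $\gamma_H$ be the image of the standard normal law under orthogonal projection onto $H$. Let $\mathcal A=\bigcup_H\mathcal M_{\gamma_H}$. This class contains every point mass, so it lies in no $\mathcal M_\nu$.

Let $\xi_k$ be the average of $\gamma_H$ over the affine hulls $H$ of the $2^k-1$ nonempty subsamples. If $\mu\in\mathcal M_{\gamma_H}$, then $d+1$ observations span $H$ a.s., and hence $I(\mu,\xi_{d+1})\le I(\mu,\gamma_H)+(d+1)\log2$. Three different behaviors result.

1. On $\mathcal A$, the estimator $\mu_n^\circ$ is consistent a.s. and in expectation.
2. On the finite mixtures of members of $\mathcal A$, it is a.s. consistent. Indeed, for large $k$ every component supplies $d+1$ observations with positive probability, and then $I(\mu,\xi_k)<\infty$ by convexity. By Theorem 5 b), no estimator is consistent in expectation on this class.
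3. On the countable mixtures, no estimator is consistent even in probability, by Theorem 5 a).

*Proof of Theorem 3:* Apply Lemma 1 with $\rho=\nu_n$, $\mathcal F=\mathcal P_n$, and $\theta=1/2$. The lemma holds for each sample, so it does not matter that $\nu_n$ depends on the data. Almost surely no observation falls in a $\mu$-null cell. Hence, whenever $I(\mu,\nu_n)<\infty$,

$$I(\mu,\mu_n^\circ)\le b_n+(L_n+\sqrt{L_n})U_n+2\Delta_n,\tag{3.3}$$

where $b_n=b(\nu_n,\mathcal P_n,a_n)$ is defined in (A.2). Since $m_n\le\sqrt n$ and $L_n=\log(n+1)$, Lemma 2 shows that the last two terms tend to zero a.s. and in expectation. It remains to treat $b_n$.

a) Extend $I$ and $I_{\mathcal P}$ to subprobability measures in the second argument by the same formulas. Both decrease when that argument increases. The measures $\sigma_n$ increase to a probability measure $\sigma$. The blocks of length $k$ are independent, so a.s. one of them gives an estimate with finite divergence from $\mu$. Fix such a realization, and choose $n_0$ with $I(\mu,\sigma_{n_0})<\infty$.

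For $n\ge n_0$, the functions $\log(d\mu/d\sigma_n)$ decrease $\mu$-a.e. to $\log(d\mu/d\sigma)$, and all of these functions are $\mu$-integrable. Thus $I(\mu,\sigma_n)\to I(\mu,\sigma)<\infty$. The normalizing constant in $\nu_n$ cancels in the difference $I-I_{\mathcal P_n}$, so

$$0\le I(\mu,\nu_n)-I_{\mathcal P_n}(\mu,\nu_n)\le I(\mu,\sigma_n)-I_{\mathcal P_n}(\mu,\sigma)\to0.$$

Since $\nu_n\ge\sigma_{n_0}$, the integral in (A.2) is at most $\int(\log(d\mu/d\sigma_{n_0})-\sqrt{L_n})^+d\mu$, which also tends to zero. Hence $b_n\to0$ a.s.

b) We have $\int(\log(d\mu/d\rho))^+d\mu\le I(\mu,\rho)+1/e$. For $n\ge k$ this gives

$$0\le b_n\le2I(\mu,\nu_n)+2\le2I(\mu,\xi_k(X_1,\dots,X_k))+2(k+1)\log2+2.$$

By part a) and dominated convergence, $Eb_n\to0$. □

The remaining proofs use an averaging inequality. Let $\rho$ be a probability measure, and suppose that $I(\mu,\xi_k(x))\le C$ on a set $G\subset\mathcal X^k$ with $\rho^k(G)=p>0$. The mixture $\int\xi_k\,d\rho^k$ is at least $p$ times the conditional mixture given $G$. By convexity of the divergence,

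$$I\left(\mu,\int\xi_k\,d\rho^k\right)\le C+\log\frac1p.\tag{3.4}$$

*Proof of Theorem 4:* Clearly a) implies b), and b) implies c). By Theorem 3, c) implies a).

Assume these three statements. Pinsker's inequality gives the first half of d). For the estimator in c), define

$$G_{\mu,k,j}=\{x\in\mathcal X^k:I(\mu,\xi_k(x))\le j\},\qquad \mathcal N_{k,j}=\{\mu:\mu^k(G_{\mu,k,j})\ge2/j\}.$$

The classes $\mathcal N_{k,j}$ are Borel and cover $\mathcal M$. Let $\mu\in\mathcal N_{k,j}$ and $T(\mu,\rho)<1/(jk)$. Then $T(\mu^k,\rho^k)<1/j$, so $\rho^k(G_{\mu,k,j})\ge1/j$. By (3.4), the measure $\nu=\int\xi_k\,d\rho^k$ satisfies (3.2) with $C=j+\log j$. This proves d).

Conversely, assume d). Let $\zeta_n$ be the estimator consistent in total variation, and let $\mathcal N_1,\mathcal N_2,\dots$ be the covering classes, with constants $r_j,C_j$. By Lemma 4 of Appendix B, there are Borel maps $\Phi_j$ such that $I(\mu,\Phi_j(\rho))\le C_j+1$ whenever $\mu\in\mathcal N_j$ and $T(\mu,\rho)<r_j$. Put

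$$\xi_k=\sum_{j\ge1}2^{-j}\Phi_j(\zeta_k).$$

If $\mu\in\mathcal M\cap\mathcal N_j$, then for large $k$ the event $T(\mu,\zeta_k)<r_j$ has positive probability, and on it $I(\mu,\xi_k)<\infty$. This proves c). □

*Proof of Theorem 5:* Sufficiency follows in both parts from Theorem 3 with $\xi_k=\nu$.

For necessity, let $\xi_k$ be the given estimator, and put $\nu_\rho=\sum_k2^{-k}\int\xi_k\,d\rho^k$. By (3.4),

$$\rho^k\{x:I(\mu,\xi_k(x))<\infty\}>0\ \text{ for some }k\quad\Longrightarrow\quad I(\mu,\nu_\rho)<\infty.\tag{3.5}$$

We also use the fact that $\mu'\le c\mu$ and $I(\mu,\nu)<\infty$ imply $I(\mu',\nu)<\infty$.

a) If $\mathcal M$ is dominated, it is dominated by a probability measure $\rho$. Then $\mu^k\ll\rho^k$, and (3.5) gives $\mathcal M\subset\mathcal M_{\nu_\rho}$.

Suppose next that $\mathcal M$ is closed under countable mixtures and lies in no $\mathcal M_\nu$. Take any $\rho_1\in\mathcal M$. Given $\rho_1,\dots,\rho_j$, with average $\bar\rho_j$, choose $\rho_{j+1}\in\mathcal M$ such that $I(\rho_{j+1},\nu_{\bar\rho_j})=\infty$. Let $\mu=\sum_j2^{-j}\rho_j\in\mathcal M$.

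For some $k$, the set $G=\{x:I(\mu,\xi_k(x))<\infty\}$ has positive $\mu^k$-measure. Since $\mu^k$ is a countable mixture of products of the $\rho_i$, we have $\bar\rho_j^{\,k}(G)>0$ for some $j$. By (3.5), $I(\mu,\nu_{\bar\rho_j})<\infty$. As $\rho_{j+1}\le2^{j+1}\mu$, this contradicts the choice of $\rho_{j+1}$.

b) Fix $\rho\in\mathcal M$. For $\mu\in\mathcal M$, put $\bar\mu=(\mu+\rho)/2\in\mathcal M$. For some $k$ the risk at $\bar\mu$ is finite. Then $I(\bar\mu,\xi_k)<\infty$ holds $\bar\mu^k$-a.e., and hence $\rho^k$-a.e. By (3.5), $I(\bar\mu,\nu_\rho)<\infty$, and so $I(\mu,\nu_\rho)<\infty$. □

### A. Implications for Universal Source Coding

Following [4], call distributions $\eta_n$ on $\mathcal X^n$ a universal code for $\mathcal M$ if $I(\mu^n,\eta_n)/n\to0$ for all $\mu\in\mathcal M$. Such a code is constructed in [4] for $\mathcal M_\nu$. Conversely, as in Kieffer [13], a universal code forces $\mathcal M\subset\mathcal M_\nu$, where $\nu$ is a mixture of the first marginals of the $\eta_n$.

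By Theorem 5, a dominated class therefore has a universal code if and only if it can be estimated consistently in information divergence, in any of the three modes. Without domination the two problems differ. The class $\mathcal A$ of Remark 5 can be estimated consistently in expected divergence, but it has no universal code.

## Appendix A

We prove the two bounds behind the consistency results. The initial decomposition is that of [4]. Separate treatment of the underestimated cells is also the basis of the analysis in [16].

Let $\mathcal F$ be a fixed family of $m\ge1$ disjoint sets, let $0<\theta<1$, and define $U_n$ and $\Delta_n$ by (2.8) with $\mathcal F$ in place of $\mathcal F_n$.

**Lemma 1:** Let $I(\mu,\rho)<\infty$. Let $\mathcal P\supset\mathcal F$ be a finite or countable partition whose occupied cells have positive $\rho$-measure, and let $R$ be the union of the cells outside $\mathcal F$. Let $\mu^*$ be the modified histogram with reference $\rho$, partition $\mathcal P$, and weight $a=e^{-L}\in(0,1)$. Then

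$$I(\mu,\mu^*)\le b(\rho,\mathcal P,a)+(L+\sqrt L)(U_n+\mu(R))+\Delta_n/\theta,\tag{A.1}$$

where

$$b(\rho,\mathcal P,a)=I(\mu,\rho)-I_{\mathcal P}(\mu,\rho)+\int\left(\log\frac{d\mu}{d\rho}-\sqrt L\right)^+d\mu+\log\frac1{1-a}.\tag{A.2}$$

*Proof:* The density $d\mu^*/d\rho$ is constant on each cell and takes finitely many values, all at least $a$. Hence

$$I(\mu,\mu^*)=I(\mu,\rho)-I_{\mathcal P}(\mu,\rho)+\sum_{A:\,\mu(A)>0}\mu(A)\log\frac{\mu(A)}{\mu^*(A)}.$$

Suppose that $A\subset R$ or that $A$ is counted in $U_n$. Since $\mu^*(A)\ge a\rho(A)$, Jensen's inequality bounds its term by

$$L\mu(A)+\int_A\log\frac{d\mu}{d\rho}\,d\mu\le(L+\sqrt L)\mu(A)+\int_A\left(\log\frac{d\mu}{d\rho}-\sqrt L\right)^+d\mu.$$

For every other cell, $\mu^*(A)\ge(1-a)\mu_n(A)$ and $\mu_n(A)\ge\theta\mu(A)$. By $\log x\le x-1$, its term is at most

$$\mu(A)\log\frac1{1-a}+\frac{(\mu(A)-\mu_n(A))^+}{\theta}.$$

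Summing over the cells gives (A.1). □

**Lemma 2:** With $\kappa=1-\theta+\theta\log\theta$, for all $t>0$,

$$P\{\sup_n nU_n>t\}\le2^me^{-\kappa t},\qquad P\{\Delta_n>t\}\le2^me^{-2nt^2}.\tag{A.3}$$

Consequently, $EU_n\le2m/(\kappa n)$ and $E\Delta_n\le\sqrt{m/n}$.

*Proof:* For each of the $2^m$ unions $S$ of members of $\mathcal F$, the sequence

$$M_n(S)=\theta^{\,n\mu_n(S)}e^{n(1-\theta)\mu(S)}$$

is a nonnegative supermartingale with initial value one. If $nU_n>t$, then the union $S$ of the sets counted in $U_n$ has $\mu_n(S)\le\theta\mu(S)$, and so $M_n(S)\ge e^{\kappa n\mu(S)}>e^{\kappa t}$. Ville's maximal inequality and the union bound give the first estimate.

The second estimate is the standard multinomial bound. We have $\Delta_n=\max_S(\mu(S)-\mu_n(S))$, and Hoeffding's inequality applies to each $S$.

Finally, if $Z\ge0$ and $P\{Z>t\}\le2^me^{-t}$ for all $t>0$, then $EZ\le m\log2+1\le2m$. Apply this to $\kappa nU_n$ and to $2n\Delta_n^2$. □

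## Appendix B

This appendix contains the two selection lemmas used for Theorems 1 and 4.

**Lemma 3:** Let $\mathcal P_n$ be $\nu$-approximating. For $n$ in an infinite set $J$, let $\pi_n$ be a probability vector on $\mathcal P_n$, with $\max_A\pi_n(A)\to0$. Let $\mathcal G$ be a finite family of disjoint sets of positive $\nu$-measure, and let $r$ be a positive integer. Then there are a set $S$ and an infinite set $J'\subset J$ such that

$$\nu(S\cap G)\ge\frac{\nu(G)}{2r}\quad(G\in\mathcal G),\qquad \sum_{A\in\mathcal P_n:\ \nu(A\cap S)>0}\pi_n(A)\le\frac2r\quad(n\in J').$$

*Proof:* Split $\mathcal X$ into countably many atoms of $\nu$ and a set $\mathcal X_0$ on which $\nu$ is nonatomic. Choose disjoint sets $E_1,\dots,E_r\subset\mathcal X_0$ with $\nu(E_j\cap G)=\nu(\mathcal X_0\cap G)/r$ for all $j$ and $G$. Together with all the atoms, $E_j$ covers at least the fraction $1/r$ of each $G$. Hence there are a finite union $Z$ of atoms and an $\eta>0$ such that

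$$\nu((E_j\cup Z)\cap G)\ge\frac{\nu(G)}{2r}+\eta\quad\text{for all }j\text{ and }G.\tag{B.1}$$

Choose disjoint unions $E_{1,n},\dots,E_{r,n}$ of cells of $\mathcal P_n$ with $\nu(E_{j,n}\triangle E_j)\to0$. For each $n$, one of them has $\pi_n$-weight at most $1/r$, and some fixed $j$ has this property for infinitely many $n\in J$. From these indices select an infinite set $J'$ so sparse that

$$\sum_{n\in J'}\nu(E_j\setminus E_{j,n})<\eta.\tag{B.2}$$

An atom touches only one cell of each partition. After discarding finitely many indices, we may therefore assume that the cells touched by $Z$ have $\pi_n$-weight at most $1/r$ for all $n\in J'$. Put

$$S=Z\cup\Big(E_j\cap\bigcap_{n\in J'}E_{j,n}\Big).$$

The first assertion follows from (B.1) and (B.2). For $n\in J'$, a cell touched by $S$ is either touched by $Z$ or contained in $E_{j,n}$, which gives the second. □

**Lemma 4:** Let $\mathcal N$ be a locally bounded Borel class with constants $r$ and $C$. There is a Borel map $\Phi:\Pi(\mathcal X)\to\Pi(\mathcal X)$ such that $I(\mu,\Phi(\rho))\le C+1$ whenever $\mu\in\mathcal N$ and $T(\mu,\rho)<r$.

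*Proof:* We use Novikov's separation theorem [12, Theorem 28.5]. It states that if a sequence of analytic sets in a standard Borel space has empty intersection, then the sets have Borel supersets with empty intersection.

Fix $l$. Let $q_1,q_2,\dots$ be probability measures on $\Omega$ that realize all strictly positive rational probability vectors on $\mathcal Q_l$. The sets

$$H_i=\{\rho:\text{ some }\mu\in\mathcal N\text{ has }T(\mu,\rho)<r\text{ and }I_{\mathcal Q_l}(\mu,q_i)>C+1\}$$

are analytic. Given $\rho$, take $\nu$ from (3.2), and choose $i$ with $q_i(A)\ge\nu(A)/e$ for all $A\in\mathcal Q_l$. Then $\rho\notin H_i$. Thus $\bigcap_iH_i=\varnothing$, and there are Borel sets $B_i\supset H_i$ with empty intersection. Let $\Psi_l(\rho)=q_i$ for the least $i$ such that $\rho\notin B_i$. This map is Borel. Since the partitions are nested,

$$I_{\mathcal Q_k}(\mu,\Psi_l(\rho))\le C+1\quad\text{if }k\le l,\ \mu\in\mathcal N,\ T(\mu,\rho)<r.\tag{B.3}$$

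The space $\Pi(\Omega)$ is a compact metric space under weak convergence. We select a cluster point of the sequence $\Psi_l(\rho)$ as follows. For each $t=1,2,\dots$, fix a finite cover of $\Pi(\Omega)$ by balls of radius $1/t$. At step $t$, take the first ball that contains infinitely many of the terms retained so far, and retain only the terms in that ball. The centers of the chosen balls are Borel functions of $\rho$. Any two of these balls meet, so the centers converge. Their limit $\Psi(\rho)$ is a cluster point and is Borel in $\rho$.

The cells of $\mathcal Q_k$ are both open and closed in $\Omega$, so $I_{\mathcal Q_k}(\mu,\cdot)$ is lower semicontinuous. Hence (B.3) holds for $\Psi(\rho)$ and every $k$, and $I(\mu,\Psi(\rho))\le C+1$. Finally, obtain $\Phi(\rho)$ by moving the mass that $\Psi(\rho)$ gives to $\Omega\setminus\mathcal X$ to a fixed point of $\mathcal X$. This does not increase the divergence from $\mu$. □
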